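\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Universality of $c$-splitting potentials\\
one point away from the two-marginal condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
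\noindent
Bartz, Bauschke and Wang proved that, for a sum $c$ of two-marginal costs, a set whose two-marginal projections are cyclically monotone is $c$-cyclically monotone and has explicit $c$-splitting potentials. We show what can happen when a single point is added to such a set. Our examples have three marginals in the plane and the classical inner product cost. Two of their projections remain cyclically monotone, and the third remains so up to any prescribed finite order. We construct sets of $O(k)$ points which are $c$-cyclically monotone of order $2^k$ but not of all orders; this size is optimal up to a constant factor. Every nonempty rational polytope is affinely isomorphic to the set of potentials, modulo constants, of a finite example, and deciding $c$-cyclic monotonicity of finite lattice sets is P-complete. For a doubly periodic set with one added point, $c$-cyclic monotonicity is undecidable, and there is a $c$-cyclically monotone set of this kind none of whose potentials is semicomputable. Consequently, no single supremum of computable terms extends Rockafellar's formula to all $c$-cyclically monotone sets with three marginals.
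\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49Q22, 47H05; Secondary 03D35, 52B12, 68Q17, 90C05.

\noindent{\bfseries Keywords:}
$c$-splitting set, cyclically monotone, multi-marginal, optimal transport, Rockafellar's formula, undecidability, universality, Wasserstein barycenter.}

\section{Introduction}

The multi-marginal optimal transport problem asks for a probability measure on $X=X_1\times\cdots\times X_N$ which has prescribed marginals and optimizes the integral of a cost $c\colon X\to\RR$. Under the hypotheses of Kellerer's duality theorem \cite{Kel}, optimality is certified by potentials $u_1,\ldots,u_N$ whose sum bounds $c$ and agrees with $c$ on a set $\Gamma$ carrying the measure. The existence of such potentials forces $\Gamma$ to be $c$-cyclically monotone. For $N=2$, Rockafellar's formula \cite{Roc} proves the converse by writing down a potential as a supremum over finite chains in $\Gamma$. For $N\geq3$, Griessler \cite{Gri} obtained the converse for a class of continuous costs by compactness.

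Bartz, Bauschke and Wang \cite{BBW} raised the question of a multi-marginal analogue of Rockafellar's formula. For sums of two-marginal costs they found one under the hypothesis that every two-marginal projection $\Gamma_{i,j}$ of $\Gamma$ is cyclically monotone. We call this the \emph{two-marginal condition}. They also argued that it is easier to verify than $c$-cyclic monotonicity \cite[Remark~2.8]{BBW}. Their principal example is the classical cost
\begin{equation}\label{cost}
c(x_1,\ldots,x_N)=\sum_{1\leq i<j\leq N}\scal{x_i}{x_j},\qquad x_1,\ldots,x_N\in\RR^d,
\end{equation}
which was studied by Gangbo and \'Swi\k{e}ch \cite{GS} and which governs Wasserstein barycenters \cite{AC}. For this cost and $d=1$, the two-marginal condition is necessary, as Carlier \cite{Car} had shown, and it suffices to test pairs of points \cite[Theorem~4.2]{BBW}. For $d=2$ it is not necessary \cite[Example~3.5]{BBW}, although the set in that example still has simple explicit potentials. The convex analysis of \eqref{cost} was developed further in \cite{BBPW}.

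We ask how much of this theory survives when the two-marginal condition is violated as little as possible. We take \eqref{cost} with $N=3$ and $d=2$, and we add one point to a set which satisfies the condition. We moreover require that $\Gamma_{1,2}$ and $\Gamma_{1,3}$ stay cyclically monotone and that $\Gamma_{2,3}$ stays cyclically monotone up to a prescribed order. We show that the potentials of such sets encode arbitrary rational polytopes. For sets of $m$ points, the order up to which $c$-cyclic monotonicity must be tested is $2^{\Theta(m)}$, compared with at most $m$ when $N=2$ and with $2$ when $d=1$. The test is P-complete for finite lattice sets, and it is undecidable for periodic sets with one added point.

We also give negative answers to two precise forms of the question in \cite{BBW}. Rockafellar's formula produces integer potentials from integer costs, and it is a single supremum of computable terms. No general construction for three marginals has either property. These results do not exclude constructions which combine averages with limits or with nested suprema and infima.

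The closest earlier results are those of De Loera and Onn, who represented every rational polytope as a face of a three-way transportation polytope \cite{DO1} and proved that Markov bases of three-way tables are arbitrarily complicated \cite{DO2}. There one is free to forbid any collection of triples, whereas our triples must be selected by \eqref{cost} in the plane. Pr\r{u}\v{s}a and Werner \cite{PW} proved a universality theorem for local marginal polytopes. We borrow from these works the reduction of coefficients by repeated doubling. Failure of integrality for three-marginal plans is discussed in \cite{Fri,LHCJ}. Planar arrangements of small triangles were used by Spieksma and Woeginger \cite{SW}, and by Borgwardt and Patterson \cite{BP}, to prove NP-hardness of geometric assignment and of finding sparse barycenters. Their hardness comes from an integrality or sparsity requirement, while our results concern the unrestricted linear problem. Our encodings of computations are classical: Horn rules become linear inequalities as in \cite{DLR}, and a machine is started from one marked cell as in the origin-constrained domino problem (see \cite{BGG}).

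Section~2 contains the definitions and the upper bounds against which we measure our examples. Section~3 converts linear systems into sets of triangles. We apply this construction to finite sets in Section~4 and to periodic sets in Section~5.

For $\Gamma\subseteq X$, we write $\Gamma_i$ for its image in $X_i$ and $\Gamma_{i,j}$ for its image in $X_i\times X_j$. We put $q=\frac12\|\cdot\|^2$. Fix $e,f\in\RR^2$ with $\|e\|^2=\|f\|^2=2$ and $\scal ef=-1$, and set
\[
[a,b]=ae+bf,\qquad \Lambda=\big\{[a,b]\ \big|\ a,b\in\ZZ\big\}.
\]
Thus $\Lambda$ is a triangular lattice on which the inner product takes integer values. As in \cite{BBW}, our signs correspond to maximizing the total cost.

\section{$c$-cyclically monotone sets and sets which almost satisfy the two-marginal condition}

We first recall the basic notions for an arbitrary real-valued cost.

\begin{definition}
A \emph{rearrangement} of a list $x^1,\ldots,x^n$ in $X$ is a list $y^1,\ldots,y^n$ with $y_i^j=x_i^{\sigma_i(j)}$ for some permutations $\sigma_1,\ldots,\sigma_N$. Its \emph{gain} is $\sum_jc(y^j)-\sum_jc(x^j)$. A set $\Gamma\subseteq X$ is \emph{$n$-$c$-monotone} if no list of $n$ of its points, repetitions allowed, has a rearrangement of positive gain. It is \emph{$c$-cyclically monotone} if this holds for every $n$.
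\end{definition}

An $n$-$c$-monotone set is $n'$-$c$-monotone for $n'\leq n$. When $N=2$ and $c$ is the inner product, we drop $c$ from the terminology.

\begin{definition}
Functions $u_i\colon\Gamma_i\to\RR$, $1\leq i\leq N$, form a \emph{$c$-splitting tuple} of $\Gamma$ if their \emph{slack}
\[
F(x)=u_1(x_1)+\cdots+u_N(x_N)-c(x)
\]
is nonnegative on $\Gamma_1\times\cdots\times\Gamma_N$ and vanishes on $\Gamma$. Two tuples are \emph{equivalent} if they differ by constants with sum zero. We denote by $\mathcal U(\Gamma)$ the convex set of equivalence classes of $c$-splitting tuples.
\end{definition}

These tuples are precisely the restrictions to the sets $\Gamma_i$ of the $c$-splitting tuples of \cite{BBW}, since $u_i$ may be extended by $+\infty$. The next fact follows from standard linear programming and from the compactness argument of \cite{Gri}. We include the proof in order to record the bound.

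\begin{fact}\label{duality}
A nonempty countable set $\Gamma$ is $c$-cyclically monotone if and only if it has a $c$-splitting tuple. If $\Gamma$ has $m$ points, it suffices that $\Gamma$ be $n$-$c$-monotone for some $n\geq mN^{Nm/2}$.
\end{fact}

\begin{proof}
If $F$ is the slack of any tuple, then the gain of a rearrangement equals
\begin{equation}\label{gain}
\sum_jF(x^j)-\sum_jF(y^j).
\end{equation}
Hence a $c$-splitting tuple excludes positive gains.

Suppose that $\Gamma$ has $m$ points and no $c$-splitting tuple. By Farkas' lemma, there is a function $\omega$ on $\Gamma_1\times\cdots\times\Gamma_N$ with vanishing marginals such that $\omega\geq0$ outside $\Gamma$ and $\sum_x\omega(x)c(x)>0$. Every vector in the kernel of a matrix is a sum, without cancellation, of kernel vectors of minimal support. We may therefore assume that $\omega$ has minimal support. The matrix of the marginal map has at most $Nm$ rows, and each of its columns consists of $N$ ones and otherwise of zeros. By Cramer's rule and Hadamard's inequality, a positive multiple of $\omega$ has integer entries bounded in modulus by $N^{Nm/2}$. Its negative part is a list of at most $mN^{Nm/2}$ points of $\Gamma$, and its positive part is a rearrangement of positive gain.

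Finally, let $\Gamma$ be countable and $c$-cyclically monotone. Exhaust it by finite subsets containing a fixed point $s$, and choose their $c$-splitting tuples so that $u_i(s_i)=c(s)/N$. Let $x\in\Gamma$. The inequality at the point obtained from $s$ by substituting $x_i$ for $s_i$ bounds $u_i(x_i)$ from below, uniformly over the subsets containing $x$. The equality at $x$ then bounds it from above. A diagonal subsequence converges to a $c$-splitting tuple of $\Gamma$.
\end{proof}

From now on $c$ is the cost \eqref{cost}.

\begin{fact}[{\cite[Theorem~2.7]{BBW}}]\label{BBWfact}
Suppose that every $\Gamma_{i,j}$ is cyclically monotone, and let $s\in\Gamma$. Set
\[
R_{i,j}(x)=\sup\Big\{\sum_{l=1}^n\scal{x^{l+1}-x^l}{y^l}\ \Big|\ n\geq1,\ (x^l,y^l)\in\Gamma_{i,j},\ x^1=s_i,\ x^{n+1}=x\Big\}.
\]
Then the functions $u_i=\sum_{j>i}R_{i,j}+\sum_{j<i}R_{j,i}^*$, where $*$ denotes Fenchel conjugation, form a $c$-splitting tuple of $\Gamma$.
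\end{fact}

\begin{remark}\label{features}
We shall test three features of this result.
\begin{enumerate}
\item If $\Gamma$ has $m$ points, the hypothesis need only be checked up to order $m$, because closed walks decompose into simple cycles.
\item If $\Gamma\subseteq\Lambda^N$, then $u_i$ is integer-valued on $\Gamma_i$. Indeed, for $(x,y)\in\Gamma_{i,j}$ the number $R_{i,j}(x)$ is finite and is a supremum of integers, and $R_{i,j}^*(y)=\scal xy-R_{i,j}(x)$.
\item A function $u$ on a subset of $\Lambda$ is \emph{lower semicomputable} if $u(x)=\sup_{n\in\NN}r(x,n)$ for a computable rational-valued function $r$. It is \emph{upper semicomputable} if $-u$ is lower semicomputable. If an algorithm lists the points of $\Gamma\subseteq\Lambda^N$, then $u_1$ is lower semicomputable on $\Gamma_1$.
\end{enumerate}
\end{remark}

We take $N=3$ and $d=2$ until the final remark. All of our examples belong to the following class.

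\begin{definition}
Let $k\geq2$. A set $\Gamma\subseteq(\RR^2)^3$ is \emph{$k$-almost pairwise} if $\Gamma_{1,2}$ and $\Gamma_{1,3}$ are cyclically monotone, $\Gamma_{2,3}$ is $k$-monotone, and the removal of one suitable point from $\Gamma$ leaves a set which satisfies the two-marginal condition.
\end{definition}

\section{Linear systems and sets of triangles with prescribed $c$-splitting tuples}

Give $[a,b]\in\Lambda$ the \emph{colour} $i\in\{1,2,3\}$ with $i\equiv a+b\pmod3$. Two lattice points are \emph{adjacent} if their difference is $\pm[1,0]$, $\pm[0,1]$ or $\pm[1,1]$. Since $q([a,b])=(a+b)^2-3ab$, points $v,w$ of different colours satisfy
\begin{equation}\label{gap}
q(v-w)=1\ \text{ if they are adjacent},\qquad q(v-w)\geq4\ \text{ otherwise}.
\end{equation}
A \emph{tile} is a triple $(v_1,v_2,v_3)$ of pairwise adjacent points in which $v_i$ has colour $i$. By \eqref{gap}, every set of tiles satisfies the two-marginal condition. We shall choose a set of tiles which transmits prescribed linear relations between the values of a potential, and then displace some vertices slightly in order to introduce constant terms.

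\begin{definition}
A \emph{system} consists of countably many real variables $\xi_\alpha$ and countably many constraints. A constraint $C$ is either an inequality $\xi(C)\leq\kappa_C$ or an equation $\xi(C)=\kappa_C$, where
\[
\xi(C)=\sum_{\alpha\in S_C}\xi_\alpha,\qquad S_C\text{ is finite},\qquad\kappa_C\in\{0,1,2\}.
\]
For an assignment $\xi$ of values to the variables, $\|\xi\|$ is the supremum of all the numbers $|\xi_\alpha|$ and $\sum_{\alpha\in S_C}|\xi_\alpha|$.

A \emph{layout} is a nonempty connected subset $D$ of the square grid $\ZZ^2$, whose elements are called \emph{sites}, together with two partitions of $D$. The first consists of finite horizontal segments, one for each variable, and the second of finite vertical segments, one for each constraint. Whenever $\alpha\in S_C$, the segments of $\alpha$ and $C$ must meet, and their common site is called \emph{active}. We let $D'$ be the set of sites which lie on the same vertical line as some constraint with $\kappa_C\neq0$.
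\end{definition}

A finite system has a rectangular layout, with a row for each variable and a column for each constraint. For the rest of this section we fix a system, a layout, integers $k\geq2$ and $E\geq\max\{k,4\}$, and we put $\eps=1/E$. Words such as ``left'' and ``top'' refer to the coordinates $a,b$ of $[a,b]$.

\paragraph{Rooms, doors and valves.}
Define integers $a_j$, $j\in\ZZ$, as follows: $a_0=0$, and $a_{j+1}-a_j$ equals $20+k$ if some site of $D'$ has first coordinate $\lfloor j/3\rfloor$ and equals $20$ otherwise. Whenever $(\lfloor j/3\rfloor,\lfloor l/3\rfloor)\in D$, we call
\[
\big\{[a,b]\in\Lambda\ \big|\ a_j<a<a_{j+1},\ \ 20l<b<20(l+1)\big\}
\]
a \emph{room}. Thus each site owns a $3\times3$ block of rooms. Two rooms side by side, or one above the other, are separated by a segment of lattice points, their \emph{wall}. The points at $5$, $10$ and $15$ steps from the top end of a vertical wall, or from the right end of a horizontal wall, are its \emph{doors}. Here the ends are the points $[a_j,20l]$. A wall has one door of each colour.

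Let $V$ initially be the union of the rooms. To \emph{open} a door is to add it to $V$. Suppose that the only open door of a vertical wall is the door $x$ of colour $1$. To \emph{install a valve} in this wall is to add $z=x-[0,1]$ to $V$ and to delete $z+[1,0]$ and $z-[1,1]$ from their rooms. The point $z$ has colour $3$, and its only neighbours in $V$ are
\begin{equation}\label{valve}
x,\qquad y=z+[1,1],\qquad y'=z-[1,0].
\end{equation}
Both $y$ and $y'$ have colour $2$. They lie in the right and the left room, respectively.

\paragraph{The choice of doors and valves.}
For each site $s$ introduce symbols $\theta_s,\eta_s$, and label the nine rooms of its block by triples with sum zero:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|}\hline
(-\theta_s,0,\theta_s)&(-\theta_s,\theta_s,0)&(-\theta_s,\eta_s,\theta_s-\eta_s)\\\hline
(0,0,0)&(0,0,0)&(-\eta_s,\eta_s,0)\\\hline
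(0,0,0)&(0,0,0)&(0,\eta_s,-\eta_s)\\\hline
\end{array}
\end{equation}
We write ``door $i$'' for the door of colour $i$ and apply the following rules.
\begin{enumerate}
\item[(a)] In every wall, including walls between different blocks, open door $i$ if the $i$th entries of the two labels are the same formal expression.
\item[(b)] If $s'$ is the right neighbour of $s$ in the segment of a variable, open door $1$ between the top right room of $s$ and the top left room of $s'$.
\item[(c)] If $s'$ is the upper neighbour of $s$ in the segment of a constraint, consider the wall between the top right room of $s$ and the bottom right room of $s'$. Open door $3$ if $s$ is active, and door $2$ otherwise.
\item[(d)] Let $s$ be the top site of a constraint. If $s$ is active, open door $3$ between its top middle and top right rooms. Otherwise, open door $3$ between its middle right and bottom right rooms.
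\item[(e)] If $s$ is the bottom site of a constraint $C$, install a valve between its bottom middle and bottom right rooms. Denote the points in \eqref{valve} by $x_C,y_C,y'_C,z_C$.
\end{enumerate}
The wall in (e) has door $1$ open by (a) and has no other open door, as required. Let $V_i$ be the set of points of colour $i$ in the resulting set $V$.

Points in different rooms are not adjacent. Hence the tiles in $V$ are of three kinds. First, there are the tiles within a room. Second, each open door lies in two tiles which have their other vertices in one of the two rooms it separates, one tile for each room. Third, each valve contributes the tiles $(x_C,y_C,z_C)$ and $(x_C,y'_C,z_C)$. We call $(x_C,y'_C,z_C)$ the \emph{test tile} of $C$ and all other tiles \emph{ordinary}. Every point of $V$ belongs to an ordinary tile.

Given an assignment $\xi$, let $\theta_s$ be the value of the variable whose segment contains $s$. Let $\eta_s$ be the sum of $\theta_{s'}$ over the active sites $s'$ at or above $s$ in the same vertical segment. Define $\phi^\xi\colon V\to\RR$ by giving a point of colour $i$ in a room the $i$th entry of the label of that room. An open door $i$ receives the $i$th entry of either adjoining label; these entries agree by (a)--(d). The point $z_C$ receives the third entry of the label on its right. Then $\phi^\xi$ is linear in $\xi$, and
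\begin{equation}\label{bound}
|\phi^\xi|\leq2\|\xi\|.
\end{equation}

\begin{lemma}\label{linear}
A function $\phi\colon V\to\RR$ has sum zero on every ordinary tile if and only if there are an assignment $\xi$ and constants $p_1,p_2,p_3$ with sum zero such that $\phi=\phi^\xi+p_i$ on $V_i$. The assignment is unique. Furthermore, the sum of $\phi^\xi$ on the test tile of $C$ is $-\xi(C)$.
\end{lemma}

\begin{proof}
The values of $\phi^\xi$ on an ordinary tile are the three entries of one label, so their sum is zero. If $s$ is the bottom site of $C$, the values on the test tile are $0,0,-\eta_s$, and $\eta_s=\xi(C)$.

Conversely, suppose that $\phi$ has sum zero on every ordinary tile. Two such tiles with a common edge carry the same triple of values. The tiles within a room cover it and are connected through common edges. This remains true next to a valve, because the room loses only one point, which lies on a vertical side at least two steps from its corners. Each room therefore carries a single triple with sum zero. An open door $i$ makes the $i$th entries of the two adjoining triples equal.

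By (a), the four rooms labelled $(0,0,0)$ in a block carry the same triple $p(s)$. If $s'\in D$ is the right neighbour of $s$, then $p(s)$ and $p(s')$ have the same third entry, through the middle right room of $s$, and the same first entry, through its bottom right room. If $s'\in D$ is the upper neighbour of $s$, they have the same second entry, through the top left room, and the same third entry, through the top middle room. In both cases $p(s)=p(s')$. Since $D$ is connected, this triple is a constant $(p_1,p_2,p_3)$, which we subtract.

The top left room of $s$ now has second entry zero, and the bottom right room has first entry zero. They define numbers $\theta_s$ and $\eta_s$ as in \eqref{table}. Rule (a) determines two entries in each of the three remaining rooms, so the whole block agrees with \eqref{table}. By (b), $\theta_s$ is constant along the segment of each variable, and this defines $\xi$ uniquely. Rule (c) gives $\eta_s=\theta_s+\eta_{s'}$ at an active site and $\eta_s=\eta_{s'}$ at an inactive one. Rule (d) gives the same equations at a top site with $0$ in place of $\eta_{s'}$. Thus $\phi=\phi^\xi$ on the rooms. The values at the open doors, and then at the points $z_C$, are determined by ordinary tiles.
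\end{proof}

\paragraph{The displacement.}
Set
\[
\tilde z_C=z_C+\tfrac13\eps\kappa_C\,e,
\]
and $\tilde v=v$ for every other point of $V$. Let $t_C=(x_C,y'_C,\tilde z_C)$, and define
\begin{equation}\label{Gamma}
\Gamma=\big\{(\tilde v_1,\tilde v_2,\tilde v_3)\ \big|\ (v_1,v_2,v_3)\text{ is an ordinary tile}\big\}\cup\big\{t_C\ \big|\ C\text{ is an equation}\big\}.
\end{equation}
The map $v\mapsto\tilde v$ is a bijection from $V_i$ onto $\Gamma_i$. For $v\in V_i$ and $w\in V_j$ with $i<j$, put $g(v,w)=q(v-w)-1$, with the exception that
\[
g(v,z_C)=q(v-z_C)-1-\tfrac13\eps\kappa_C\scal{v-r}{e},\qquad
r=\begin{cases}x_C,&\text{if }i=1;\\y_C,&\text{if }i=2.\end{cases}
\]
Also put $h(v)=2q(v)-1$, with the additional term $\frac13\eps\kappa_C\scal{x_C+y_C}{e}$ when $v=z_C$.

\begin{lemma}\label{metric}
On each $V_i\times V_j$, the function $\scal{\tilde v}{\tilde w}+g(v,w)$ is a function of $v$ plus a function of $w$, and
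\begin{equation}\label{identity}
c(\tilde v_1,\tilde v_2,\tilde v_3)=\sum_ih(v_i)-\sum_{i<j}g(v_i,v_j).
\end{equation}
Moreover, $g(y'_C,z_C)=\eps\kappa_C$, $g=0$ on all other adjacent pairs, and $g\geq2$ on nonadjacent pairs.
\end{lemma}

\begin{proof}
We have $\scal{\tilde v}{\tilde w}+g(v,w)=q(v)+q(w)-1$, with the additional term $\frac13\eps\kappa_C\scal re$ if $w=z_C$. Summing over the three pairs gives \eqref{identity}. The values on adjacent pairs follow from \eqref{gap}, \eqref{valve} and $\scal{y_C-y'_C}{e}=\scal{2e+f}{e}=3$.

For nonadjacent pairs only the case $w=z_C$ needs attention. Let $Q=q(v-z_C)\geq4$. Then $\|v-r\|\leq\sqrt{2Q}+\sqrt2$ and $\eps\kappa_C/3\leq1/6$. Consequently,
\[
g(v,z_C)\geq Q-1-\tfrac13\big(\sqrt Q+1\big)=\big(\sqrt Q+1\big)\big(\sqrt Q-\tfrac43\big)\geq2.\qedhere
\]
\end{proof}

For an assignment $\xi$, define
\begin{equation}\label{uxi}
u_i^\xi(\tilde v)=h(v)+\eps\phi^\xi(v),\qquad v\in V_i,
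\end{equation}
and let $F^\xi$ be the slack of this tuple. We can now state the result on which all of our examples rest.

\begin{theorem}\label{main}
The set $\Gamma$ in \eqref{Gamma} has the following properties.
\begin{enumerate}
\item $F^\xi(t_C)=\eps(\kappa_C-\xi(C))$ for every constraint $C$, and $F^\xi$ vanishes at all other points of $\Gamma$. If $\|\xi\|\leq E/3$, then $F^\xi\geq0$ at all remaining points of $\Gamma_1\times\Gamma_2\times\Gamma_3$. In particular, $u^\xi$ is a $c$-splitting tuple for every solution with $\|\xi\|\leq E/3$.
\item Every $c$-splitting tuple of $\Gamma$ is equivalent to $u^\xi$ for exactly one assignment $\xi$, and this assignment solves the system.
\item If every equation has $\kappa_C=0$, then $\Gamma$ satisfies the two-marginal condition. If exactly one equation has $\kappa_C\neq0$, then $\Gamma$ is $k$-almost pairwise.
\item $3E\,\Gamma\subseteq\Lambda^3$, and $c$ takes values in $\frac\eps3\ZZ$ on $\Gamma_1\times\Gamma_2\times\Gamma_3$. If $D$ is finite, then $|\Gamma|=O(|D|+k|D'|)$ with an absolute implied constant.
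\end{enumerate}
\end{theorem}

\begin{proof}
(i): By \eqref{identity},
\begin{equation}\label{slack}
F^\xi(\tilde v_1,\tilde v_2,\tilde v_3)=\eps\sum_i\phi^\xi(v_i)+\sum_{i<j}g(v_i,v_j).
\end{equation}
Lemmas~\ref{linear} and~\ref{metric} give the asserted values on tiles. On any other triple the last sum is at least $2$. By \eqref{bound}, the first term is at least $-6\eps\|\xi\|\geq-2$.

(ii): Write the given tuple as $u_i(\tilde v)=h(v)+\eps\phi(v)$. Its slack is given by \eqref{slack} with $\phi$ in place of $\phi^\xi$, so $\phi$ has sum zero on every ordinary tile. Lemma~\ref{linear} provides $\xi$. The slack $\eps(\kappa_C-\xi(C))$ at $t_C$ is nonnegative, and it is zero if $C$ is an equation.

(iii): By Lemma~\ref{metric}, we may replace the inner product by $-g$ when computing the gain of a two-marginal rearrangement. Since $g\geq0$, every set of pairs on which $g$ vanishes is cyclically monotone. The only pairs in the projections of $\Gamma$ on which $g$ does not vanish are $(y'_C,z_C)$, where $C$ is an equation with $\kappa_C\neq0$, and such a pair belongs only to the test tile of $C$. This proves everything except the $k$-monotonicity of $\Gamma_{2,3}$.

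Since permutations decompose into cycles, it remains to show that
\begin{equation}\label{cycle}
\sum_{j=1}^lg(v_j,w_j)\leq\sum_{j=1}^lg(v_{j+1},w_j)
\end{equation}
for $l\leq k$ adjacent pairs $(v_j,w_j)\in V_2\times V_3$, where $v_{l+1}=v_1$. The left side is at most $2k\eps\leq2$. Hence \eqref{cycle} holds if some pair on the right is nonadjacent. Otherwise $v_1,w_1,v_2,\ldots,w_l,v_1$ is a closed walk of length at most $2k$ in $V_2\cup V_3$.

Suppose that the walk uses an edge $y'_Cz_C$ with $\kappa_C\neq0$. Then it stays within $k$ steps of $z_C$. Let $R$ be the room to the right of this valve. Its left wall contains no point of $V_2\cup V_3$ other than $z_C$. Its other walls have no valves, and their doors are at least $k+5$ steps from $z_C$ by the choice of the numbers $a_j$. Thus the walk can enter or leave $R\cup\{z_C\}$ only along $y'_Cz_C$. It therefore uses this edge equally often in both directions. The two sides of \eqref{cycle} are the sums of $g$ over the steps from $V_2$ to $V_3$ and from $V_3$ to $V_2$, respectively, so they are equal.

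(iv): Only points of colour $3$ are displaced, each by an integer multiple of $e/(3E)$, and $c$ is affine in its third argument. A site contributes $O(k)$ points to $V$ if it belongs to $D'$, and $O(1)$ points otherwise. Each point lies in at most six tiles.
\end{proof}

\begin{remark}\label{reading}
Every variable can be read from every one of the three potentials. By \eqref{table} and \eqref{uxi}, for each variable $\xi_\alpha$ and each $i$ the layout specifies lattice points $v,v_0\in\Gamma_i$ such that
\[
u_i^\xi(v)=2q(v)-1\pm\eps\xi_\alpha,\qquad u_i^\xi(v_0)=2q(v_0)-1.
\]
The sign is negative for $i=1$ and positive for $i=2,3$. We also note that dilating $\Gamma$ by $\lambda>0$ preserves all of its monotonicity properties and replaces each potential $u_i$ by $\lambda^2u_i(\cdot/\lambda)$. By Theorem~\ref{main}(iv), our examples may thus be placed in $\Lambda^3$.
\end{remark}

\section{Finite sets: exponential orders of monotonicity and universality of $c$-splitting tuples}

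A \emph{doubling chain} of length $l$ consists of variables $\xi_1,\ldots,\xi_{3l+1}$ and the equations
\begin{equation}\label{chain}
\xi_{3j+1}+\xi_{3j+2}=0,\qquad\xi_{3j+2}+\xi_{3j+3}=0,\qquad\xi_{3j+1}+\xi_{3j+3}+\xi_{3j+4}=0
\end{equation}
for $0\leq j<l$. They determine all variables from $\xi_1$. In particular, $\xi_{3j+1}=(-2)^j\xi_1$ and $\xi_{3j+2}=-(-2)^j\xi_1$.

\begin{theorem}\label{order}
For every $k\geq2$ there is a $k$-almost pairwise set of $O(k)$ points which is $2^k$-$c$-monotone but not $c$-cyclically monotone.
\end{theorem}

\begin{proof}
Take a doubling chain of length $2k$, and add the inequality $\xi_1\leq0$ and the equation $\xi_{6k+1}=1$. Number the inequality $0$, the equations \eqref{chain} $3j+1$, $3j+2$, $3j+3$, and the last equation $6k+1$. Constraint $a$ involves only variables $\xi_b$ with $|a-b|\leq2$. Hence the rows and columns of
\[
D=\big\{(a,b)\ \big|\ 0\leq a\leq6k+1,\ \ 1\leq b\leq6k+1,\ \ |a-b|\leq2\big\}
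\]
form a layout with $|D|=O(k)$ and $|D'|\leq5$. Apply Theorem~\ref{main} with $E=k+9$. The set $\Gamma$ is $k$-almost pairwise and has $O(k)$ points. The equations force $\xi_1=4^{-k}$, so the system has no solution. By Theorem~\ref{main}(ii) and Fact~\ref{duality}, $\Gamma$ is not $c$-cyclically monotone.

Let $\xi$ be the solution of the equations alone. Then $\|\xi\|\leq3\leq E/3$. By Theorem~\ref{main}(i), $F^\xi$ vanishes on $\Gamma$ and is at least $-\eps4^{-k}$ everywhere. By \eqref{gain}, a rearrangement of $2^k$ points of $\Gamma$ has gain at most $\eps2^{-k}<\eps/3$. The gain is an integer multiple of $\eps/3$ by Theorem~\ref{main}(iv), so it is not positive.
\end{proof}

\begin{remark}
Let $n(m)$ be the least $n\geq2$ such that every $n$-$c$-monotone subset of $(\RR^2)^3$ with at most $m$ points is $c$-cyclically monotone. By Theorem~\ref{order} and Fact~\ref{duality}, there is $\gamma>0$ such that
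\[
2^{\gamma m}\leq n(m)\leq\big\lceil m\,3^{3m/2}\big\rceil
\]
for all large $m$. The upper bound holds for every cost on every product of three sets. Thus, up to the base of the exponential, the classical cost in the plane is as bad as any three-marginal cost. The order of monotonicity of $\Gamma_{2,3}$ in Theorem~\ref{order} is also optimal up to a constant factor: by Remark~\ref{features}(i) and Fact~\ref{BBWfact}, an $m$-almost pairwise set of $m$ points is $c$-cyclically monotone.
\end{remark}

An \emph{empirical measure of size $n$} has the form $\frac1n\sum_{j=1}^n\delta_{w_j}$, repetitions allowed. A \emph{barycenter} of $\mu_1,\mu_2,\mu_3$ is a minimizer of $\nu\mapsto\sum_iW_2^2(\nu,\mu_i)$, where $W_2$ is the quadratic Wasserstein distance.

\begin{corollary}
For every $k\geq2$ there are three empirical measures on $\RR^2$ of the same size $m=O(k)$ which have no empirical barycenter of size at most $2^k/m$.
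\end{corollary}

\begin{proof}
Let $\mu_1,\mu_2,\mu_3$ be the marginals of the uniform measure on the $m$-point set $\Gamma$ of Theorem~\ref{order}. This plan is not optimal, since its finite support is not $c$-cyclically monotone. Let $\nu$ be an empirical barycenter of size $n$. Write all four measures as empirical measures of size $nm$. By Birkhoff's theorem, optimal couplings of $\nu$ with the $\mu_i$ are given by matchings of the corresponding lists. Gluing these couplings along $\nu$ produces an optimal three-marginal plan, because
\[
\min_\nu\sum_iW_2^2(\nu,\mu_i)=\min_\pi\int\min_w\sum_i\|x_i-w\|^2\,d\pi(x)
\]
by \cite[Section~4]{AC}, where $\pi$ ranges over plans with marginals $\mu_i$, and the integrand equals $\frac23\big(\sum_i\|x_i\|^2-c(x)\big)$. The glued plan is therefore a rearrangement of $n$ copies of $\Gamma$ with positive gain. Hence $nm>2^k$.
\end{proof}

We next consider sets which do have $c$-splitting tuples.

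\begin{theorem}\label{universal}
Let $k\geq2$, and let $P=\{\zeta\in\RR^r\mid A\zeta\leq b\}$ be nonempty and bounded, where $A$ and $b$ have integer entries. There is a finite, $k$-almost pairwise and $c$-cyclically monotone set $\Gamma$ such that $\mathcal U(\Gamma)$ is affinely isomorphic to $P$. Its cardinality is bounded by a polynomial in $k$ and the binary length of $(A,b)$.
\end{theorem}

\begin{proof}
Let $l\geq1$ be the least integer such that $2^l$ exceeds the moduli of all entries of $A$ and $b$. Take $r+1$ doubling chains of length $l$, with first variables $\zeta_0,\zeta_1,\ldots,\zeta_r$. They contain variables equal to $2^j\zeta_i$ and to $-2^j\zeta_i$ for all $0\leq j<l$. By binary expansion, each row of $A\zeta-b\zeta_0\leq0$ says that a sum of distinct variables is at most $0$. Add these inequalities and the equation $\zeta_0=1$. The solution set of the resulting system is affinely isomorphic to $P$, and in particular it is bounded. Use the rectangular layout, and choose $E$ so large that every solution satisfies $\|\xi\|\leq E/3$. By Theorem~\ref{main}(i) and (ii), the affine map $\xi\mapsto u^\xi$ induces a bijection from the solution set onto $\mathcal U(\Gamma)$. The remaining assertions follow from Theorem~\ref{main}(iii), (iv) and Fact~\ref{duality}.
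\end{proof}

\begin{corollary}\label{denominator}
For every $k\geq2$ and every prime $p\geq5$ there is a $k$-almost pairwise subset of $\Lambda^3$, of cardinality polynomial in $k$ and $\log p$, which has exactly one $c$-splitting tuple up to equivalence. Each of its three potentials takes two values whose difference is a fraction with reduced denominator $p$.
\end{corollary}

\begin{proof}
Take $P=\{1/p\}$ in the preceding proof, choose $E$ not divisible by $p$, and dilate by $3E$. By Remark~\ref{reading}, each potential has two values whose difference belongs to $\ZZ\pm9E/p$.
\end{proof}

The cost is integer-valued on $\Lambda^3$. Hence no expression built from its values by addition, subtraction, suprema and infima yields these potentials, even after division by a fixed integer independent of $p$. This should be compared with Remark~\ref{features}(ii).

The following family of systems will serve both here and in the next section.

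\begin{example}\label{Horn}
Consider a countable set of \emph{atoms}, one of which is the \emph{seed} and some of which are \emph{forbidden}. Consider also a set of rules $\alpha_1,\ldots,\alpha_r\Rightarrow\beta$, each with $r\in\{1,2,3\}$ distinct premises. An atom is \emph{derivable} if it belongs to the smallest set which contains the seed and is closed under the rules. Introduce variables $\xi_\alpha$ and $\bar\xi_\alpha$ for every atom, and the constraints
\begin{align*}
\xi_\alpha+\bar\xi_\alpha&=0&&\text{for every atom},\\
\xi_{\alpha_1}+\cdots+\xi_{\alpha_r}+\bar\xi_\beta&\leq r-1&&\text{for every rule},\\
\xi_\alpha&\leq0&&\text{for every forbidden atom},\\
\xi_\alpha&=1&&\text{for the seed}.
\end{align*}
By induction, every solution satisfies $\xi_\alpha\geq1$ on the derivable atoms. If no forbidden atom is derivable, the indicator of the derivable atoms gives a solution with $\|\xi\|\leq4$. Suppose that the system has a layout, and take $E=k+12$. By Theorem~\ref{main} and Fact~\ref{duality}, $\Gamma$ is $k$-almost pairwise, and it is $c$-cyclically monotone if and only if no forbidden atom is derivable.
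\end{example}

\begin{theorem}\label{Pcomplete}
Deciding whether a finite subset of $\Lambda^3$ is $c$-cyclically monotone is P-complete under logarithmic space reductions. For every fixed $k\geq2$, it is P-hard even for $k$-almost pairwise sets with polynomially bounded coordinates.
\end{theorem}

\begin{proof}
For $m$ points, Fact~\ref{duality} reduces the question to the feasibility of a linear program with at most $3m$ variables and $m^3$ constraints. It therefore belongs to P. Deciding whether a given atom is derivable from a finite set of rules is Cook's P-complete path system problem \cite{Cook}. Declare this atom forbidden, apply Example~\ref{Horn} with the rectangular layout, and output $3E\,\Gamma$. The numbers $a_j$ are obtained by counting, and rules (a)--(e) are local. Thus the output can be listed in logarithmic space and has polynomially bounded coordinates. Since P is closed under complementation, the proof is complete.
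\end{proof}

By contrast, the two-marginal condition asserts the absence of negative cycles in three weighted directed graphs. This can be tested in the parallel class NC by repeated $(\min,+)$ squaring of matrices. Unless $\mathrm{P}=\mathrm{NC}$, the condition is therefore strictly easier to verify, which gives a precise meaning to \cite[Remark~2.8]{BBW}.

\section{Periodic sets with one additional point}

We finally turn to Remark~\ref{features}(iii), which concerns infinite sets.

\begin{definition}
A subset of $\Lambda^3$ is \emph{periodic} if it is a finite union of orbits under the translations $x\mapsto x+(v,v,v)$, where $v$ ranges over a sublattice of $\Lambda$ of rank two. It is specified by a basis of this sublattice and one point of each orbit.

A system is \emph{periodic} if its variables and constraints are indexed by a type, out of finitely many, and a cell $\nu\in\ZZ^2$, if it is invariant under translations of the cells, and if a constraint at $\nu$ involves only variables at cells $\nu'$ with $\|\nu-\nu'\|_\infty\leq1$.
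\end{definition}

\begin{lemma}\label{periodic}
A periodic system has a layout for which $3E\,\Gamma$ is periodic. A specification of this set can be computed from the system, $k$ and $E$.
\end{lemma}

\begin{proof}
Number the types of variables $0,\ldots,S-1$ and the types of constraints $0,\ldots,T-1$. Partition $D=\ZZ^2$ into an array of rectangles $Q_\nu$, each with $3T$ columns and $3S$ rows, numbered from $0$. The variable of type $i$ at $\nu$ occupies row $3i+(\nu_1\bmod3)$ in $Q_\nu$ and in its left and right neighbours. The constraint of type $j$ at $\nu$ occupies column $3j+(\nu_2\bmod3)$ in $Q_\nu$ and in its upper and lower neighbours. Both families of segments partition $\ZZ^2$. If $\|\nu-\nu'\|_\infty\leq1$, a constraint at $\nu$ meets a variable at $\nu'$ in $Q_{(\nu_1,\nu'_2)}$. We thus have a layout, and it is invariant under $\nu\mapsto\nu+(3,0)$ and $\nu\mapsto\nu+(0,3)$. These shifts induce two independent translations of $\Lambda$ which map rooms to rooms. After multiplication by $3$ the translations also preserve colours, and hence the entire construction.
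\end{proof}

\begin{theorem}\label{undecidable}
Fix $k\geq2$. Consider the $k$-almost pairwise sets of the form $\Gamma=\Gamma^0\cup\{t\}$, where $\Gamma^0\subseteq\Lambda^3$ is periodic and satisfies the two-marginal condition, and $t\in\Lambda^3$.
\begin{enumerate}
\item No algorithm decides, given such $\Gamma^0$ and $t$, whether $\Gamma$ is $c$-cyclically monotone.
\item One such set $\Gamma$ is $c$-cyclically monotone and has the following property: in every $c$-splitting tuple $(u_1,u_2,u_3)$ of $\Gamma$, none of the functions $u_i\colon\Gamma_i\to\RR$ is lower or upper semicomputable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Consider a Turing machine started on a blank two-sided tape. Recording the state in the cell under the head, we describe its run by a finite alphabet $\Sigma$ and a local rule $\rho\colon\Sigma^3\to\Sigma$. We may use three special symbols $\triangleleft,*,\triangleright$, which $\rho$ never produces, for the initial configuration. The symbol $*$ stands at position $0$ and carries the initial state. The symbols $\triangleleft$ and $\triangleright$ stand at the negative and positive positions, respectively, and $\rho$ treats them as blanks.

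The atoms are the triples $(\sigma,j,l)\in\Sigma\times\ZZ^2$, and the seed is $(*,0,0)$. For all $(j,l)\in\ZZ^2$ we take the rules
\begin{align*}
(\sigma,j,l)&\Rightarrow(\triangleleft,j-1,l)&&\text{for }\sigma\in\{*,\triangleleft\},\\
(\sigma,j,l)&\Rightarrow(\triangleright,j+1,l)&&\text{for }\sigma\in\{*,\triangleright\},\\
(\sigma,j-1,l),\ (\sigma',j,l),\ (\sigma'',j+1,l)&\Rightarrow\big(\rho(\sigma,\sigma',\sigma''),j,l+1\big)&&\text{for }\sigma,\sigma',\sigma''\in\Sigma.
\end{align*}
Then $(\sigma,j,l)$ is derivable precisely when $l\geq0$ and position $j$ holds $\sigma$ at time $l$. Forbid the atoms whose symbol carries a halting state.

To the system of Example~\ref{Horn}, add the inequalities $\xi_{(*,j,l)}\leq1$ for $(j,l)\neq(0,0)$. The indicator of the derivable atoms satisfies them, so the conclusions of that example are unchanged. If the equation at the seed is replaced by $\xi_{(*,0,0)}\leq1$, the system becomes periodic and all of its equations have $\kappa_C=0$. By Lemma~\ref{periodic} and Theorem~\ref{main}(iii), it yields, after dilation by $3E$, a periodic set $\Gamma^0$ satisfying the two-marginal condition. By \eqref{Gamma}, restoring the equation adds exactly one point $t$. The set $\Gamma^0\cup\{t\}$ is $k$-almost pairwise, and it is $c$-cyclically monotone if and only if the machine never halts. Since $\Gamma^0$ and $t$ can be computed from the machine, (i) follows.

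(ii): There are disjoint computably enumerable sets $A,B\subseteq\NN$ such that no decidable set contains $A$ and is disjoint from $B$; see \cite{Rog}. Choose a machine which runs forever, enumerates $A$ and $B$, and has a separate output track. On this track it writes $+$ at position $n$ when $n$ enters $A$, writes $-$ at position $n$ when $n$ enters $B$, and writes nothing else. Take its system from (i). For every cell add variables $\chi_{j,l}$ and $\bar\chi_{j,l}$ and the constraints
\begin{gather*}
\chi_{j,l}+\bar\chi_{j,l}=0,\qquad\chi_{j,l}+\bar\chi_{j,l+1}=0,\\
\xi_{(\sigma,j,l)}+\bar\chi_{j,l}\leq0\ \text{ if $\sigma$ carries $+$},\qquad
\xi_{(\sigma,j,l)}+\chi_{j,l}\leq1\ \text{ if $\sigma$ carries $-$}.
\end{gather*}
As before, we obtain a set of the required form. The indicator of the derivable atoms, together with $\chi_{j,l}=1$ for $j\in A$ and $\chi_{j,l}=0$ otherwise, gives a solution of norm at most $4$. Hence the set is $c$-cyclically monotone. In every solution, $\chi_n=\chi_{n,l}$ is independent of $l$ and satisfies
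\begin{equation}\label{separate}
\chi_n\geq1\ \text{ for }n\in A,\qquad\chi_n\leq0\ \text{ for }n\in B.
\end{equation}

Dilation by $3E$ does not affect semicomputability, so we argue with the undilated set. Suppose that a component $u_i$ of a $c$-splitting tuple is lower semicomputable. Apply Theorem~\ref{main}(ii), and apply Remark~\ref{reading} to the variables $\chi_{n,0}$ and $\bar\chi_{n,0}$. We obtain a solution of the system, a real constant $p$ and computable sequences of lattice points $v_n,w_n\in\Gamma_i$ such that
\[
u_i(v_n)-2q(v_n)+1=p+\eps\chi_n,\qquad u_i(w_n)-2q(w_n)+1=p-\eps\chi_n.
\]
Fix rational numbers $r,r'$ with $p<r<p+\eps/2$ and $p-\eps<r'<p-\eps/2$. The sets
\[
W=\{n\mid p+\eps\chi_n>r\},\qquad W'=\{n\mid p-\eps\chi_n>r'\}
\]
are computably enumerable. They cover $\NN$, since $n\in W$ if $\chi_n\geq1/2$ and $n\in W'$ if $\chi_n\leq1/2$. By \eqref{separate}, $W\cap B=W'\cap A=\varnothing$. Enumerate $W$ and $W'$ alternately. The numbers which appear first in $W$ form a decidable set containing $A$ and disjoint from $B$, a contradiction. If $u_i$ is upper semicomputable, the same argument applies after negating both displayed identities and exchanging $v_n$ with $w_n$.
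\end{proof}

The set $\Gamma^0$ in Theorem~\ref{undecidable}(ii) has the explicit potentials of Fact~\ref{BBWfact}, and $\Gamma^0\cup\{t\}$ still has potentials. The finite configurations of its points can be listed by an algorithm. Therefore none of these potentials is a supremum, over such configurations, of computable expressions, whether the configurations are chains, trees or weighted rearrangements.

\begin{remark}
The examples carry over to all $N\geq3$ and $d\geq2$. Embed the plane isometrically in $\RR^d$ and replace $\Gamma$ by $\Gamma\times\{0\}^{N-3}$. The values of \eqref{cost} and the first three potentials, up to constants, do not change, and all new two-marginal projections are cyclically monotone. By Fact~\ref{BBWfact} and \cite[Theorem~4.2]{BBW}, the failures of the three features in Remark~\ref{features} cannot occur when $N=2$ or $d=1$.

Our sets are discrete, they are not graphs of mappings, and those of this section are unbounded. We leave two questions open. Does Theorem~\ref{undecidable}(ii) have a counterpart for compact graphs? How does the order needed for sets of $m$ points in $(\RR^2)^N$ grow with $N$?
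\end{remark}

\end{document}
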